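\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\clH}{\overline{\mathcal{H}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\er}{\operatorname{er}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\exc}{\operatorname{exc}}

\title{The universal learning trichotomy holds for\\ computable and polynomial-time learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
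\maketitle

\begin{abstract}
Bousquet et al.~(STOC'21) proved that the best learning curve for a class of binary classifiers decays exponentially, linearly, or arbitrarily slowly. Their optimal learners are defined by transfinite recursion, and Kalociński and Steifer showed that the underlying online strategies may be uncomputable. Which learning curves can programs attain? We prove that the same trichotomy holds for computable learners and for polynomial-time learners, with no assumption on the class. The reason is a universal boosting theorem: one polynomial-time oracle algorithm turns every learner that has any universal rate into a learner with rate $1/n$, and every learner with rate $o(1/n)$ into a learner with exponential rate. We characterize the classes that programs can learn at each rate. The characterizations differ from the classical ones. An enumerable class of parities can be learnable at an exponential rate while no program has any rate on it, even with a prescribed hyperarithmetical oracle. Finally, we determine the rates of computable agnostic learners.
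\end{abstract}

\section{Introduction}

A learning curve shows how the error of a learner falls as it receives more examples from a fixed source. The theory of universal learning asks which curves can be guaranteed for all sources compatible with a class of hypotheses, when the constants may depend on the source. \citet{bousquet} found that there are only three answers: $e^{-n}$, $1/n$, and no rate at all. The answer for a given class is determined by the existence of infinite Littlestone trees and infinite VCL trees. \citet{hanneke} recently obtained the corresponding classification for agnostic learning.

The optimal learners in these works are built from winning strategies in infinite games, so they need not be algorithms. \citet{ks} studied the first of these games, universal online learning, under computability constraints. They exhibited a recursively enumerably representable ($RER$) class on which the game can be won, but not by a program, and they characterized the classes on which a total program wins. Their work continues the study of computable PAC learning \citep{agarwal,sterkenburg,witness} and of computable online learning with a mistake bound \citep{hasrati,effective}. It concerns the adversarial model only.

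This leaves the main theorem of universal learning without an algorithmic counterpart. Suppose that the optimal learner for a class is uncomputable, or too slow. One might expect the best feasible learner to have some intermediate rate, such as $e^{-\sqrt n}$, $(\log n)/n$ or $1/\log n$, and one might expect more running time to buy gradually better rates. The classical proof cannot exclude this. It passes from a learner with some rate to the absence of an infinite tree, and from there to a new learner that has no computational relation to the first.

We show that intermediate rates never occur. Every learner that has a rate can be improved, as a black box and in polynomial time, to the linear or the exponential rate. This plays the part in universal learning that the boosting theorem of \citet{schapire} plays in PAC learning. Ordinary boosting does not apply here. It requires one sample size that works for all distributions, and in universal learning no such size need exist.

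Earlier results on the learning curves of programs are of a different kind. \citet{soloveichik} showed that a computable learner for all computable classifiers needs sample sizes that depend on the distribution. \citet{nakkiran} used universal search to match the curve of every learner within a given time bound. Neither result determines which rates can be optimal.

\section{Main results}

The central result is the boosting theorem, Theorem~\ref{thm:boost}. It gives the trichotomy for computable and polynomial-time learners, Theorem~\ref{thm:tri}. In Section~\ref{sec:char} we characterize the classes that programs learn at each rate (Theorem~\ref{thm:char}) and measure how far these classes are from the classical ones (Proposition~\ref{prop:halting} and Theorem~\ref{thm:hyp}). Section~\ref{sec:agn} treats agnostic learning (Theorem~\ref{thm:agn}).

\subsection{Setting}

The domain $X$ is $\N$, $\mathbb R^d$, or any other measurable space with a measurable linear order. Whenever we speak of computable or polynomial-time learners, $X=\N$ and numbers are written in binary. A \emph{class} $\cH$ is a nonempty set of measurable functions $X\to\{0,1\}$. An \emph{example} is an element of $X\times\{0,1\}$, and a \emph{sample} is a finite sequence of examples. A sample is \emph{realizable} if some $h\in\cH$ is consistent with it. An infinite sequence is realizable if all its prefixes are.

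For a distribution $P$ on examples, let $\er_P(h)=P\{(x,y):h(x)\ne y\}$. We call $P$ realizable if $\inf_{h\in\cH}\er_P(h)=0$. An i.i.d.\ sequence from a realizable distribution is almost surely realizable. Conversely, every distribution on the terms of a realizable sequence is realizable.

A \emph{learner} is a measurable map $L$ that takes a sample $S$ and a point $x$ to a rational number $L(S,x)\in[0,1]$, the probability of predicting $1$.\footnote{This covers randomized programs that halt almost surely. Their output probabilities are computable, and approximating these within $2^{-|S|}$ preserves the linear and the exponential rate. All learners that we construct have values in $\{0,1\}$.} On $\N$ we allow partial learners, but a learner \emph{for $\cH$} must be defined whenever $S$ is realizable. Put
\[
\err_n(L,P)=\E\,|L(S,x)-y|,\qquad S\sim P^n\text{ and }(x,y)\sim P\text{ independent.}
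\]

\begin{definition}[universal rate]
A rate is a nonincreasing function $R:[0,\infty)\to(0,1]$ that tends to $0$. A learner $L$ for $\cH$ learns $\cH$ at rate $R$ if for every realizable $P$ there is $C$ such that $\err_n(L,P)\le C\,R(n/C)$ for all $n\geq1$. The rate $e^{-n}$ is called exponential and the rate $1/(n+1)$ is called linear.
\end{definition}

A rate need not be computable. For $X=\N$, let $\clH$ be the closure of $\cH$ in the Cantor space. By compactness, a sequence is realizable if and only if it is consistent with a member of $\clH$. A class is $RER$ if it is the set of functions computed by a computably enumerable (c.e.) set of total programs. It is \emph{computably universally online learnable} if some computable $\{0,1\}$-valued learner for it makes finitely many mistakes along every realizable sequence. \citet{ks} proved that a \emph{total} such learner exists if and only if $\clH$ is contained in a $RER$ class.

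\subsection{Universal boosting and the trichotomy}

The algorithm in the next theorem handles points only by comparing them and passing them to its oracle. A comparison, an oracle call and an arithmetic operation on oracle answers each count as one step. We write $B^L$ for the learner computed by $B$ with oracle $L$.

\begin{restatable}[universal boosting]{theorem}{Boost}\label{thm:boost}
There is a deterministic oracle algorithm $B$ which, on samples of length $n$, makes $n^{O(1)}$ steps and calls its oracle only on samples of length at most $\log_2\log_2 n$, such that the following holds for every domain, every class $\cH$ and every total learner $L$.
\begin{enumerate}[(a)]
\item If $L$ learns $\cH$ at some rate, then $B^L$ learns $\cH$ at the linear rate.
\item If for every realizable $P$ we have $\err_n(L,P)\le 1/(10n)$ for all large $n$, then $B^L$ learns $\cH$ at the exponential rate.
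\end{enumerate}
Moreover, a partial computable learner $L$ for $\cH$ can be effectively transformed into a computable learner for $\cH$ that satisfies (a) and (b) in place of $B^L$.
\end{restatable}

The algorithm is given neither the class nor the rate, and it is not told which of the two cases applies.

\begin{example}
Suppose that $L$ learns a class at a rate of order $1/\log\log n$, in time $2^{2^{|S|}}$ times a polynomial in the length of its input. Then $B^L$ runs in polynomial time and learns the class at the linear rate. If $L$ has rate $n^{-1.01}$ instead, then $B^L$ has the exponential rate.
\end{example}

\begin{restatable}[trichotomy]{theorem}{Tri}\label{thm:tri}
Let $\cL$ be the family of computable learners, of total computable learners, of polynomial-time learners, or of all total learners. For every class $\cH$ exactly one of the following holds.
\begin{enumerate}
\item Some $L\in\cL$ learns $\cH$ at the exponential rate.
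\item Some $L\in\cL$ learns $\cH$ at the linear rate, and every learner $L\in\cL$ for $\cH$ has a realizable $P$ with $\err_n(L,P)>1/(10n)$ for infinitely many $n$.
\item For every rate $R$, every learner $L\in\cL$ for $\cH$ has a realizable $P$ with $\err_n(L,P)>R(n)$ for infinitely many $n$.
\end{enumerate}
\end{restatable}

Accordingly, we call $\cH$ \emph{exponential}, \emph{linear} or \emph{arbitrarily slow} for $\cL$. For the family of all total learners this is the trichotomy of \citet{bousquet}, who also show that no rate faster than exponential is possible when $|\cH|\ge3$. Our proof of that case uses no games or ordinals, and it does not need their measurability condition on the class as a whole.

\subsection{Which classes have which rate}\label{sec:char}

The linear rate is described by the following version of the pattern avoidance functions of \citet{bousquet}.

\begin{definition}[test]
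A test of arity $k\geq 1$ is a partial map $g$ that accepts or rejects $k$-tuples of examples, such that for any $x_1,\dots,x_k$ at least one of the $2^k$ labelings is not accepted. A collection of examples passes $g$ if $g$ accepts all $k$-tuples formed from it. A function passes $g$ if its graph does.
\end{definition}

A class has finite effective VC dimension, in the sense of \citet{witness}, exactly when all its members pass one total computable test.

\begin{definition}[scheme]
A scheme assigns to each nonempty sample $A$ a test $g_A$ of arity $k_A\le|A|$. It is computable if $A\mapsto k_A$ is computable and $(A,\tau)\mapsto g_A(\tau)$ is partial computable. It covers $\cH$ if $g_A(\tau)$ is defined whenever the concatenation $A\tau$ is realizable, and every infinite realizable sequence has a prefix $A$ such that the whole sequence passes $g_A$.
\end{definition}

\begin{restatable}{theorem}{Char}\label{thm:char}
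Let $\cH$ be an arbitrary class on $\N$.
\begin{enumerate}
\item A computable learner learns $\cH$ at the exponential rate if and only if $\cH$ is computably universally online learnable. The same holds with total learners on both sides.
\item A computable learner learns $\cH$ at the linear rate if and only if a computable scheme covers $\cH$.
\item A total computable learner learns $\cH$ at the linear rate if and only if there is a computable sequence of total tests such that every $h\in\clH$ passes one of them.
\end{enumerate}
\end{restatable}

So the notion introduced by Kalociński and Steifer is exactly the condition under which a program can beat $1/n$. For total learners, having any rate means that $\clH$ lies in an effective union of classes of finite effective VC dimension.

\begin{example}
Let $K_s$ be the set of $e\le s$ such that program $e$ halts on input $e$ within $s$ steps, and let $\cH_K$ consist of the characteristic functions of the sets $K_s$. This $RER$ class has VC dimension one. Learning it amounts to learning an unknown timeout.
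\end{example}

\begin{restatable}{proposition}{Halting}\label{prop:halting}
The class $\cH_K$ is exponential for unrestricted learners, linear for computable learners, and arbitrarily slow for total computable learners.
\end{restatable}

On $RER$ classes, partial and total online learners have the same power \citep{ks}. The proposition shows that this fails at the linear rate. The next theorem determines how much noncomputable information the classical rates require. A \emph{parity} is a function $\chi_a(x)=\sum_i a(i)x_i \bmod 2$, where $a\in\{0,1\}^\N$ and $x_0,x_1,\dots$ are the binary digits of $x$.

\begin{restatable}{theorem}{Hyp}\label{thm:hyp}
For every hyperarithmetical set $Y$ there is a $RER$ class of parities that is exponential for unrestricted learners and arbitrarily slow for $Y$-computable learners, partial ones included. On the other hand, a $RER$ class that is learnable at the exponential or the linear rate is learnable at that rate by a total hyperarithmetical learner.
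\end{restatable}

\citet{ks} raise the corresponding question for online learners and announce a separate treatment of it.

\subsection{Agnostic learning}\label{sec:agn}

Now let $P$ be any distribution on $\N\times\{0,1\}$. Every sample may occur, so learners must be total. The excess error is $\exc_n(L,P)=\err_n(L,P)-\inf_{h\in\cH}\er_P(h)$. \citet{hanneke} proved that its optimal rate is $e^{-n}$ for finite classes with at least two members, and is $e^{-o(n)}$, $o(n^{-1/2})$ or arbitrarily slow for infinite classes. This list also survives for programs, with the $o(n)$ in the exponent taken to be computable.

\begin{restatable}{theorem}{Agn}\label{thm:agn}
Let $\cH$ be a class on $\N$ and let $\cL$ be the family of total computable learners.
\begin{enumerate}
\item Let $\cH$ be exponential for $\cL$. For every computable sequence of positive rationals $\delta_n\to0$ there is $L\in\cL$ such that, for every $P$, $\exc_n(L,P)\le2e^{-\delta_n n}$ for all large $n$. If $\cH$ is finite, some $L\in\cL$ has exponentially small excess error for every $P$.
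\item Let $\cH$ be linear for $\cL$. Some $L\in\cL$ has $\limsup_n\sqrt n\,\exc_n(L,P)\le0$ for every $P$. For every rate $R(n)=o(n^{-1/2})$ and every $L\in\cL$ there is $P$ with $\exc_n(L,P)>R(n)$ infinitely often.
\item Let $\cH$ be arbitrarily slow for $\cL$. For every rate $R$ and every $L\in\cL$ there is $P$ with $\exc_n(L,P)>R(n)$ infinitely often.
\end{enumerate}
\end{restatable}

\section{Discussion}

The theorem of Bousquet et al.\ has two parts, a list of rates and a combinatorial description of each rate. Computational restrictions change the description but leave the list intact. Indeed, the proof of Theorem~\ref{thm:tri} works for every family of total learners closed under $L\mapsto B^L$, for example the Borel learners on $\mathbb R^d$. It also shows that randomization never improves the optimal rate of computable learners in the realizable case.

The constants in Theorem~\ref{thm:boost} depend on the distribution, as the model allows, and ours are very large. We make no claim that $B$ is practical. Polynomial time means deterministic polynomial time throughout, and we have not treated agnostic learning in polynomial time. The characterization of computable online learning with a uniform mistake bound is a separate problem, which our results do not address.

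\section{Proofs}

The booster has three parts. A Baire category argument shows that any learner with a rate yields a scheme that covers the class. A voting procedure finds correct tests in this scheme with exponentially small probability of failure. Finally, a correct test is converted into a predictor with error $O(1/n)$.

\subsection{Helpful lemmas}\label{sec:lemmas}

The four lemmas of this subsection are proved in Appendix~\ref{app}. If $Z=(z_1,z_2,\dots)$ is a finite or infinite sequence of examples and $\mu$ is a probability vector on its positions, let $\mu_Z$ be the distribution of $z_i$ for $i\sim\mu$. The first lemma is a statistical analog of the locking sequences of \citet{blum}.

\begin{lemma}[Locking Lemma]\label{lem:lock}
Let $L$ be a learner for $\cH$, and let $\rho_1,\rho_2,\dots$ be functions such that every realizable $P$ has an index $j$ with $\err_n(L,P)\le\rho_j(n)$ for all $n\geq1$. For every infinite realizable sequence $Z$ there are an index $j$, a finitely supported rational probability vector $\mu$ and $\eps_0\in(0,1)$ such that
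\[
\err_n\bigl(L,(1-\eps)\mu_Z+\eps Q\bigr)\le\rho_j(n)
\]
for all $n\geq1$, all $\eps\in[0,\eps_0]$ and all distributions $Q$ on the terms of $Z$.
\end{lemma}

A test of arity $k$ is \emph{sound} for $P$ if it accepts $P^k$-almost every tuple. The following procedure looks for sound tests in a scheme. It adapts the voting over batches of \citet{bousquet}.

\paragraph{The committee.} The input consists of examples $z_1,\dots,z_{2m}$ and a further sample $V$ of length $m\ge4$. A test of arity $k$ \emph{survives} if it accepts each of the $\lfloor m/k\rfloor$ consecutive disjoint $k$-tuples of $V$. For $j\le m$, let $c_j$ be the least $c\le\log_2\log_2m$ such that the test assigned to $(z_j,\dots,z_{j+c-1})$ survives. Take the $\lceil m/2\rceil$ indices $j$ with the smallest $c_j$, breaking ties by index. The \emph{committee} is the list of the corresponding tests. If too few $c_j$ are defined, the committee is empty.

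\begin{lemma}[Committee Lemma]\label{lem:committee}
Suppose that the scheme covers $\cH$ and that the $3m$ examples are drawn independently from a realizable $P$. There are $t$ and $\alpha>0$ such that for all large $m$, with probability at least $1-e^{-\alpha m}$, the committee is nonempty, all its members have arity at most $t$, and at least three quarters of them are sound for $P$.
\end{lemma}

Given a sound total test of arity $k$, the one-inclusion predictor of \citet{hlw} has error $O(k/m)$, and this is how Bousquet et al.\ proceed. It takes time $m^{O(k)}$, however, and $k$ depends on the distribution. We need an absolute exponent. The oracle-efficient learner of \citet{dg} has one, but it loses logarithmic factors in the error, which we cannot afford.

\begin{lemma}\label{lem:fast}
There is an algorithm that, with a total test $g$ of arity $k$ as oracle, computes a $\{0,1\}$-valued learner $F_g$ in $(k+1)^{O(k)}m^{O(1)}$ steps on samples of length $m$. If $P$ is realizable and $g$ is sound for $P$, then $\err_m(F_g,P)\le19k^3/m$.
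\end{lemma}

For a partial test the one-inclusion graph cannot be computed, so a different predictor is needed.

\begin{lemma}\label{lem:partial}
From $k$ and a program for a partial test $g$ of arity $k$ one can compute a program for a $\{0,1\}$-valued learner $F_g$ with two properties. First, $F_g(T,x)$ halts if there is a label $y$ such that $T$ together with $(x,y)$ is consistent with some function and $g$ is defined on all $k$-tuples of these examples. Second, if $P$ is realizable and $g$ is sound for $P$, then $\err_m(F_g,P)=O(k/m)$, with an absolute constant.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:boost}}
\Boost*

A \emph{predictor scheme} assigns to each nonempty sample $A$ a partial function $f_A:X\to\{0,1\}$. We regard it as the scheme of arity one in which $g_A$ accepts $(x,y)$ if $f_A(x)=y$ and rejects it if $f_A(x)=1-y$. Thus it covers $\cH$ if $f_A$ is total for realizable $A$, and every infinite realizable sequence is consistent with $f_A$ for one of its prefixes $A$.

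\paragraph{From a learner to two schemes.} Consider triples $(\mu,\eps,q)$, where $\mu$ is a finitely supported rational probability vector on the positive integers, $\eps\in(0,1)$ is rational, and $q\ge1$ is an integer. Fix an efficiently decodable coding of these triples by numbers, such that the code is an upper bound on $2q$, on the support of $\mu$ and on all denominators.

Let $A$ be a sample whose length codes $(\mu,\eps,q)$. For a tuple $\tau$ of $k=2q$ examples, let $u_\tau$ be the distribution of a uniformly chosen entry of $\tau$. Define
\begin{align*}
g_A\text{ accepts }\tau&\iff \err_q\bigl(L,(1-\eps)\mu_A+\eps u_\tau\bigr)<\eps/4,\\
f_A(x)=1&\iff \E_{S\sim\mu_A^q}\,L(S,x)>1/2.
\end{align*}
Both quantities are finite sums and can be evaluated exactly with $|A|^{O(|A|)}$ calls to $L$ on samples of length $q\le|A|$. If one of these calls diverges, the result is undefined. If $|A|$ is not a code, let $g_A$ be the test of arity one that rejects everything, and let $f_A=0$.

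\begin{lemma}\label{lem:extract}
Let $L$ be a learner for $\cH$. Every $g_A$ is a test. Under the hypothesis of (a), the scheme $(g_A)$ covers $\cH$. Under the hypothesis of (b), the predictor scheme $(f_A)$ covers $\cH$.
\end{lemma}

\begin{proof}
The first claim is the no-free-lunch argument, used as in \citet{agarwal} and \citet{sterkenburg}. Suppose that $g_A$ accepts all labelings of $x_1,\dots,x_k$. Form $\tau$ by choosing the $k$ labels independently and uniformly, and sample from the mixture by drawing positions of $A\tau$. The training sample uses at most $q=k/2$ positions of $\tau$. So with probability at least $\eps/2$ the example to be predicted comes from an unused position of $\tau$. Its label is then independent of the input of $L$, and the expected loss is $1/2$. Hence some labeling has error at least $\eps/4$, a contradiction.

If $A\tau$ is realizable, then so is every sample passed to $L$ in the computation of $g_A(\tau)$. The same holds for $f_A(x)$ when $A$ is realizable. So both schemes are defined where required. Now fix an infinite realizable sequence $Z$.

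Suppose that $L$ learns $\cH$ at rate $R$. Apply Lemma~\ref{lem:lock} with $\rho_j(n)=jR(n/j)$ to get $j,\mu,\eps_0$. Choose a positive rational $\eps\le\eps_0$, and then $q$ with $jR(q/j)<\eps/4$. Let $A$ be the prefix of $Z$ whose length codes $(\mu,\eps,q)$. Then $\mu_A=\mu_Z$, and $g_A$ accepts every $2q$-tuple of terms of $Z$.

Under the hypothesis of (b), apply Lemma~\ref{lem:lock} with $\rho_j(n)=1$ for $n<j$ and $\rho_j(n)=1/(10n)$ for $n\ge j$. Choose $q\ge j$ such that $\eps=1/(2q)\le\eps_0$, and choose $A$ as before. Let $Q$ be the point mass at a term $(x,y)$ of $Z$. With probability $\eps(1-\eps)^q\ge1/(4q)$, all $q$ training examples come from the component $\mu_A$ and the example to be predicted comes from $Q$. Therefore
\[
\E_{S\sim\mu_A^q}|L(S,x)-y|\le\frac{4q}{10q}<\frac12,
\]
and so $f_A(x)=y$.
\end{proof}

\begin{lemma}\label{lem:rates}
If a predictor scheme covers $\cH$, then $\cH$ is learnable at the exponential rate. If a total scheme or a computable scheme covers $\cH$, then $\cH$ is learnable at the linear rate. In both cases the learner is computed from the scheme, and it is total if the scheme is.
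\end{lemma}

\begin{proof}
Given $4m$ examples, form the committee from the first $3m$ and let $T$ consist of the last $m$. For a predictor scheme, take the majority vote of the values $f_A(x)$ over the committee. For a general scheme, take the majority vote of the values $F_g(T,x)$, using Lemma~\ref{lem:fast} for a total scheme and Lemma~\ref{lem:partial} otherwise. Predict $0$ in case of a tie, an empty committee, or $m<4$.

These learners halt on a realizable sample $S$ and any $x$. Indeed, $S$ remains realizable after appending $(x,y)$ for some $y$, and $g_A(\tau)$ is defined for all $A$ and $\tau$ made of these examples.

Let $P$ be realizable and fix a committee as in Lemma~\ref{lem:committee}. For a predictor scheme, three quarters of the votes are almost surely correct, so the error is zero. The expected error is thus at most $e^{-\alpha m}$ for large $m$. For a general scheme, the vote is wrong only if at least a quarter of the members are both sound and wrong. Since $T$ is independent of the committee, each sound member is wrong with probability $O(t^3/m)$. By Markov's inequality the expected error is at most $O(t^3/m)+e^{-\alpha m}$.
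\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Let $m=\lfloor n/5\rfloor$. On the first $4m$ examples, run the two learners of Lemma~\ref{lem:rates} for the schemes $(f_A)$ and $(g_A)$. Call the resulting classifiers $h$ and $h'$, and their errors $e$ and $e'$. The booster predicts $h(x)$ if $h$ is consistent with the next $m$ examples, and $h'(x)$ otherwise. Its expected error is
\[
\E\bigl[e(1-e)^m+e'\bigl(1-(1-e)^m\bigr)\bigr]\le\min\Bigl\{\frac1m+\E e',\ (m+1)\,\E e\Bigr\}.
\]
By Lemmas~\ref{lem:extract} and~\ref{lem:rates}, the first bound gives (a) and the second gives (b), both for total $L$ and for partial computable $L$.

Only samples $A$ of length at most $b=\log_2\log_2m$ are used. So all arities, and the lengths of all samples passed to $L$, are at most $b$. For total $L$, the algorithm makes $(b+1)^{O(b)}m^{O(1)}=n^{O(1)}$ steps by Lemma~\ref{lem:fast}.
\end{proof}

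\subsection{Proof of Theorem~\ref{thm:tri}}
\Tri*
\begin{proof}
Each of the four families is closed under the transformation of Theorem~\ref{thm:boost}. For polynomial time, note that every query consists of at most $n+1$ points from the input, with labels, and that the answers are only used in weighted sums with polynomially many terms.

Suppose that (3) fails for $R$ and $L$. Then for every realizable $P$ we have $\err_n(L,P)\le R(n)$ for all large $n$. Since $R$ is positive, $L$ learns $\cH$ at rate $R$. By Theorem~\ref{thm:boost}(a), some member of $\cL$ has the linear rate. If (2) also fails, some member of $\cL$ satisfies the hypothesis of Theorem~\ref{thm:boost}(b), and (1) follows. Clearly (1) excludes (2), and each of them excludes (3), as $R(n)=(n+1)^{-1/2}$ shows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}
\Char*
\begin{proof}
(1) A computable learner with exponential rate gives, by Lemma~\ref{lem:extract}, a computable predictor scheme that covers $\cH$. On input $(S,x)$, predict $f_A(x)$ for the shortest nonempty prefix $A$ of $S$ such that $f_A$ is consistent with $S$, and predict $0$ if there is none. Along a realizable sequence, $A$ stabilizes at the shortest prefix for which $f_A$ is consistent with the whole sequence. No mistakes are made after that.

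Conversely, let $L$ be a computable universal online learner for $\cH$. Code finite lists of positive integers by numbers that bound their entries. If $A=(z_1,\dots,z_c)$ and $c$ codes $(i_1,\dots,i_p)$, put $f_A=L((z_{i_1},\dots,z_{i_p}),\cdot)$. If $c$ is not a code, put $f_A=0$. Suppose that a realizable sequence $Z$ has no prefix $A$ with $f_A$ consistent with $Z$. As in the Projection Lemma of \citet{ks}, we can then keep choosing terms of $Z$ on which $L$ errs. This gives a realizable sequence with infinitely many mistakes, which is impossible. So the scheme covers $\cH$, and Lemma~\ref{lem:rates} applies. Both directions preserve totality.

(2) This follows from Lemmas~\ref{lem:extract} and~\ref{lem:rates}.

(3) If the learner is total, the tests $g_A$ of Lemma~\ref{lem:extract} form a computable sequence of total tests. Every $h\in\clH$ passes one of them, because $(x,h(x))_{x\in\N}$ is realizable. Conversely, given such a sequence, we may assume that each test occurs in it infinitely often. Let $g_A$ be its $|A|$-th test if that test has arity at most $|A|$, and the test of arity one that rejects everything otherwise. This total computable scheme covers $\cH$, and Lemma~\ref{lem:rates} applies.
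\end{proof}

\subsection{Proof of Proposition~\ref{prop:halting}}
\Halting*
\begin{proof}
Every class with a countable closure $\{h_1,h_2,\dots\}$ is covered by the predictor scheme $f_A=h_{|A|}$, and so is exponential for unrestricted learners. This applies to $\cH_K$, whose closure adds only the characteristic function of the halting set $K$.

A computable learner can predict according to $K_s$, for the least $s$ such that $K_s$ contains all positive points of the sample. On realizable data it errs only on a positive point that enters $K$ strictly later than all positive training points. By symmetry this has probability at most $1/(n+1)$. A computable learner with exponential rate would give a computable $f_A$ equal to the characteristic function of $K$, by Lemma~\ref{lem:extract}. So $\cH_K$ is linear for computable learners.

Let $g$ be a total computable test of arity $k$. By the recursion theorem there are programs $e_1,\dots,e_k$ such that $e_i$ finds the first labeling $(y_1,\dots,y_k)$ of $(e_1,\dots,e_k)$ rejected by $g$, and then halts if and only if $y_i=1$. This labeling agrees with $K$. So $K$ passes no total computable test, and Theorems~\ref{thm:tri} and~\ref{thm:char}(3) give the last claim.
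\end{proof}

\subsection{Proof of Theorem~\ref{thm:hyp}}
\Hyp*
\begin{proof}
For every hyperarithmetical $Y$ there is a computable binary tree $T$ with countably many infinite paths, one of which, say $a$, is not $Y$-computable \citep{cenzer}. Kalociński and Steifer use such a tree directly. We encode it by parities, in the spirit of the nonspeedup theorem \citep{bggo}. Let $\cH=\{\chi_{\sigma0^\infty}:\sigma\in T\}$, which is $RER$. The map $a'\mapsto\chi_{a'}$ is continuous on a compact space, and every limit of sequences $\sigma0^\infty$ with $\sigma\in T$ is eventually zero or is a path of $T$. So $\clH$ is countable and contains $\chi_a$. In particular, $\cH$ is exponential for unrestricted learners.

Suppose that a $Y$-computable learner learns $\cH$ at some rate. By Lemma~\ref{lem:extract}, $\chi_a$ passes a partial $Y$-computable test $g$, of arity $k$ say. Call $\sigma\in\{0,1\}^\ell$ \emph{admitted} if the restriction of $\chi_{\sigma0^\infty}$ to $[0,2^\ell)$ passes $g$. The admitted strings are c.e.\ in $Y$ and include all prefixes of $a$.

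We claim that at most $4^k+1$ strings of each length $\ell$ are admitted. Otherwise take $N>4^k$ nonzero ones, and choose $k$ points below $2^\ell$ independently and uniformly. Two distinct nonzero vectors over $\mathbb F_2$ are linearly independent, so the $N$ induced labelings are uniform and pairwise independent. By Chebyshev's inequality, a fixed labeling is missed with probability at most $2^k/N$. As $4^k/N<1$, for some choice of points all $2^k$ labelings occur. All of them are accepted, which is impossible for a test.

We finish with a classical argument on trees of bounded width \citep[see][]{chaitin}. Let $w$ be the largest number such that infinitely many lengths have $w$ admitted strings. Beyond some length there are never more than $w$. Using $Y$, we can therefore list infinitely many lengths together with all their admitted strings, by waiting until $w$ have appeared. The sequences whose prefixes of these lengths are admitted are the paths of a $Y$-computable binary tree. There are at most $w$ of them, so each is isolated and hence $Y$-computable. But $a$ is one of them, a contradiction.

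For the second statement, let $\cH$ be a $RER$ class learnable at the linear rate. Consider the game in which, in round $k$, Adversary names $k$ points and Learner labels them. Learner wins as soon as the accumulated sample is not realizable. A winning strategy for Adversary is an infinite VCL tree, and a class with such a tree has no rate \citep{bousquet}. The game is open, so Learner has a winning strategy. If an open game is given by an arithmetical set of winning positions and the open player can win, then that player has a hyperarithmetical winning strategy \citep[Section~6E]{moschovakis}. Fix one.

For each list $p$ of moves of Adversary in rounds $1,\dots,k-1$, let $g_p$ be the total test of arity $k$ that rejects exactly the labeling with which the strategy would answer in round $k$. Every $h\in\clH$ passes some $g_p$. Otherwise Adversary could always elicit labels that agree with $h$, and Learner would never win. Now apply Theorem~\ref{thm:char}(3) relative to the strategy.

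For the exponential rate, use one point per round. A winning strategy for Adversary is then an infinite Littlestone tree, which rules out the exponential rate \citep{bousquet}. Each $g_p$ now accepts the graph of one function. Listing these functions gives a hyperarithmetical predictor scheme that covers $\cH$, and Lemma~\ref{lem:rates} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:agn}}
\Agn*
\begin{proof}
Part (3) holds because $\exc_n=\err_n$ for realizable $P$. For any $P$, the function $\er_P$ is continuous on the compact set $\clH$, so its infimum over $\cH$ is attained at some $h^*\in\clH$.

\paragraph{Part (1).} By Theorem~\ref{thm:char}(1) and the characterization of \citet{ks}, $\clH$ is contained in a computable sequence $h_1,h_2,\dots$ of total functions. If $\cH$ is finite, empirical risk minimization is therefore computable, and Hoeffding's inequality gives an exponential bound.

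In general, compute positive rationals $\gamma_n\to0$ with $2\gamma_n^2\ge\delta_n+(\ln n)/n$. Go through $h_1,\dots,h_n$, starting with $h_1$ as the current hypothesis and replacing it only by one whose empirical error is smaller by more than $2\gamma_n$. With probability at least $1-2e^{-\delta_nn}$, all $n$ empirical errors are within $\gamma_n$ of the true ones. Then every replacement lowers the true error. Let $h^*=h_i$. After step $i$, the current hypothesis is one of $h_1,\dots,h_i$ and has error at most $\er_P(h^*)+4\gamma_n$. For large $n$ this forces its error to be at most $\er_P(h^*)$, and the same then holds for the final hypothesis.

\paragraph{Part (2), a nonuniform learner.} Take tests $g_1,g_2,\dots$, of arities $k_1,k_2,\dots$, from Theorem~\ref{thm:char}(3). Following \citet{witness}, let $\mathcal F_i$ consist of the functions $\sigma0^\infty$ such that the finite string $\sigma$ passes $g_i$. If $\mathcal F_i$ shattered $k_i+1$ points, the labelings with a $1$ at the largest point would show that $g_i$ accepts all labelings of the other points. So $\mathcal F_i$ has VC dimension at most $k_i$. Empirical risk minimization over $\mathcal F_i$ is computable, since prefixes of passing strings also pass. Every $h\in\clH$ lies in the closure of some $\mathcal F_i$.

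Let $D_i$ be the supremum over $\mathcal F_i$ of the absolute difference between true and empirical error, on $m\ge1$ examples from a distribution $Q$. There is an absolute integer $c$ with $\E D_i\le c\sqrt{k_i/m}$ \citep[Chapters~3--4]{dl}. Put $\pi_i=(ck_i+i)/\lfloor\sqrt m\rfloor$. The bounded differences inequality gives
\[
\sum_i\E(D_i-\pi_i)_+\le\sum_i\int_{i/\sqrt m}^\infty e^{-2mu^2}\,du\le\frac1{\sqrt m}.
\]
Let $W$ predict with an $f\in\mathcal F_i$ that minimizes empirical error plus $\pi_i$ over all $i$ and $f$. This is a finite search. For every $i$, the expected error of $W$ is at most $\inf_{f\in\mathcal F_i}\er_Q(f)+\pi_i+1/\sqrt m$. Let $W$ predict $0$ on the empty sample. Then every $h\in\clH$ has a constant $C_h$ such that
\begin{equation}\label{eq:srm}
\err_m(W,Q)\le\er_Q(h)+C_h/\sqrt{m+1}\qquad\text{for all $Q$ and all $m\ge0$.}
\end{equation}

\paragraph{Part (2), the upper bound.} Split the sample into two halves of length $m$. For $0\le j\le\log_2m$, let $a_j$ be the largest of the first $2^j$ points of the first half. Let $I_j=(a_{j-1},a_j]$, where $a_{-1}=-1$. Call $x$ \emph{decided} if the numbers of occurrences of $(x,0)$ and $(x,1)$ in the second half differ by more than $m^{2/3}$. At a decided point, predict the more frequent label. At an undecided $x\in I_j$, run $W$ on the examples of the second half that lie in $I_j$. Elsewhere predict $0$.

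Put $\Delta(x)=|P(x,1)-P(x,0)|$. The error of a classifier exceeds the Bayes error by the sum of $\Delta(x)$ over the points where it predicts the less likely label. By Hoeffding's inequality, a point with $\Delta(x)>0$ is decided wrongly with probability at most $\exp(-m^{1/3}/2)$, and each fixed such point is decided correctly with probability $1-e^{-\Omega(m)}$. So the expected error tends to the Bayes error. If $\er_P(h^*)$ is larger than the Bayes error, the excess is eventually negative. Assume therefore that $h^*$ is Bayes optimal.

Wrongly decided points contribute at most $\exp(-m^{1/3}/2)$ to the excess. The points beyond the last interval have expected mass at most $2/m$. For the remaining points, regard the first half as a prefix of one infinite i.i.d.\ sequence and condition on that sequence. Let $p_j$ be the mass of $I_j$. Let $E_{j,m}$ be the expected contribution of the undecided points of $I_j$, with $E_{j,m}=0$ if $2^j>m$ or $p_j=0$. Since $I_j$ is finite, $\sqrt m\,E_{j,m}\to0$. Applying \eqref{eq:srm} to $P$ conditioned on $I_j$, with a sample of length $N\sim\mathrm{Bin}(m,p_j)$, gives
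\[
E_{j,m}\le p_j\,C_{h^*}\,\E(N+1)^{-1/2}\le C_{h^*}\sqrt{p_j/m}.
\]
By symmetry $\E p_j\le2^{1-j}$, so $\sum_j\E\sqrt{p_j}<\infty$. Dominated convergence gives $\sqrt m\sum_j\E E_{j,m}\to0$.

\paragraph{Part (2), the lower bound.} Suppose that $R(n)=o(n^{-1/2})$ and that some $L\in\cL$ satisfies, for every $P$, $\exc_n(L,P)\le R(n)$ for all large $n$. Fix $h\in\clH$. Let $\mathcal P_h$ be the set of distributions with $P(x,h(x))\ge P(x,1-h(x))$ for all $x$. It is convex and complete in the $\ell^1$ metric, and its finitely supported rational members are dense. On this set,
\[
\exc_n(L,P)=\sum_x\Delta(x)\,\E|L(S,x)-h(x)|,
\]
which is continuous in $P$. As in Lemma~\ref{lem:lock}, the Baire category theorem gives $j$, a finitely supported rational $P_0\in\mathcal P_h$ and a rational $\eps\in(0,1)$ such that $\exc_n(L,(1-\eps)P_0+\eps Q)\le R(n)$ for all $Q\in\mathcal P_h$ and all $n\ge j$.

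Choose $n\ge j$ with $10\sqrt nR(n)/\eps<2/5$, and put $\gamma=1/(20\sqrt n)$. Let $P_{x,\gamma}=(1-\eps)P_0+\eps Q$, where $Q$ is concentrated on the point $x$ and gives it the label $h(x)$ with probability $1/2+\gamma$. Under $P_{x,\gamma}$ we have $\Delta(x)\ge2\gamma\eps$, so $\E|L(S,x)-h(x)|<2/5$. The Kullback--Leibler divergence of $P_{x,\gamma}^n$ from $P_{x,0}^n$ is at most $4n\gamma^2=1/100$. By Pinsker's inequality their total variation distance is below $1/10$. Hence, for every $x$,
\[
h(x)=1\iff\E_{S\sim P_{x,0}^n}L(S,x)>1/2.
\]
The right side is decidable, uniformly in $P_0,\eps,n$ and $x$. So $\clH$ is contained in a $RER$ class. By \citet{ks} and Theorem~\ref{thm:char}(1), $\cH$ is exponential for $\cL$, a contradiction.
\end{proof}

\appendix
\section{Proofs of helpful lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:lock}]
The probability vectors $\nu$ on the positive integers form a complete metric space under the $\ell^1$ distance. Each $\nu_Z$ is realizable, and the map $\nu\mapsto\err_n(L,\nu_Z)$ is $(n+1)$-Lipschitz. So the sets
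\[
C_j=\{\nu:\err_n(L,\nu_Z)\le\rho_j(n)\text{ for all }n\ge1\}
\]
are closed and cover the space. By the Baire category theorem, some $C_j$ has nonempty interior. This interior contains a finitely supported rational vector $\mu$, and a closed ball of some radius $2\eps_0\in(0,2)$ around it. For $\eps\le\eps_0$ and every $\nu$, the vector $(1-\eps)\mu+\eps\nu$ lies in that ball.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:committee}]
Let $Z$ be an infinite i.i.d.\ sequence from $P$. If $A$ is a prefix of $Z$ and $g_A$ is not sound, then almost surely $g_A$ fails to accept one of the infinitely many disjoint tuples that follow $A$. On the other hand, $Z$ is almost surely realizable, so it passes the test of some prefix. Hence, almost surely, some prefix has a sound test.

Call a sample of length $t$ \emph{good} if one of its prefixes has a sound test, and the test of each of its nonempty prefixes is either sound or accepts a random tuple with probability at most $1-\eta$. By choosing first $t$ and then $\eta>0$, we can ensure that a random sample of length $t$ is good with probability at least $15/16$.

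Let $\log_2\log_2m\ge t$. Call $j\le m$ good if $(z_j,\dots,z_{j+t-1})$ is good. These samples are independent within each residue class of $j$ modulo $t$. By Hoeffding's inequality in each class, at most $m/8$ indices are bad, except with probability $t\exp(-\lfloor m/t\rfloor/128)$. Since $V$ is independent of the $z_i$, the probability that an unsound test of a prefix of one of the good samples survives is at most $mt(1-\eta)^{\lfloor m/t\rfloor}$. Sound tests survive almost surely.

Outside these events, every good $j$ has $c_j\le t$, and the test found for it is sound. There are at least $\lceil m/2\rceil$ good indices. So the committee is nonempty, and each member has arity at most $c_j\le t$. At most $m/8$ members come from bad indices, which is at most a quarter of the committee.
\end{proof}

For the last two proofs, fix a test $g$ of arity $k$. For finite $U\subseteq X$, let $G(U)$ be the set of labelings of $U$ such that $g$ accepts all $k$-tuples of their examples with distinct points. We identify a labeling with its set of examples. The class $G(U)$ has VC dimension less than $k$. If $P$ is realizable and $g$ is sound for $P$, then finitely many independent examples from $P$ almost surely form a member of $G(U)$, where $U$ is the set of their points.

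\begin{proof}[Proof of Lemma~\ref{lem:fast}]
By Sauer's lemma, $|G(U)|\le(|U|+1)^k$. A restriction of a member of $G(U)$ to $U'\subseteq U$ belongs to $G(U')$. So $G(U)$ can be listed in $(|U|+1)^{O(k)}$ steps by adding one point at a time.

Join two members of $G(U)$ if they differ at exactly one point. \citet{hlw} show that this graph has an orientation whose out-degrees are at most the VC dimension, and that one can be found in time polynomial in the size of the graph. We sort $U$ first, so that the orientation depends only on the set $U$. Define a predictor $O(T,x)$ as follows. If $x$ occurs in $T$, return its least label there. Otherwise let $U$ consist of $x$ and the points of $T$, and consider the members of $G(U)$ consistent with $T$. If there is one, follow it. If there are two, follow the head of the edge between them. If there is none, return $0$.

The predictor ignores the order of $T$. If a list of examples forms a member of $G(U)$, then at most $k$ entries of the list are mispredicted by $O$ from the remaining entries, because each such entry corresponds to a different outgoing edge.

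\paragraph{The learner.} We apply $O$ only to small samples, grouping examples by their number of earlier mistakes as in boosting by majority \citep{freund}. Put $r=2k+1$ and $M=2rk\lceil m^{1/k}\rceil$. Take $r$ disjoint blocks of $\lfloor m/r\rfloor$ examples. Suppose that $h_1,\dots,h_{j-1}$ have been defined. For $0\le s<j$, let the \emph{stratum} $D_{j,s}$ be the set of examples misclassified by exactly $s$ of them. From block $j$ keep the first $M$ examples of each stratum, or all of them if there are fewer. Let $T_j$ consist of the examples kept, and put $h_j=O(T_j,\cdot)$. The learner $F_g$ returns the majority vote of $h_1,\dots,h_r$.

This takes at most $r(m+1)$ evaluations of $O$, each costing $(rM+2)^{O(k)}=(k+1)^{O(k)}m^{O(1)}$ steps.

\paragraph{The error.} Condition on the first $j-1$ blocks, and let $D$ be a stratum of round $j$ with mass $p>0$. Condition further on the stratum of each example of block $j$, and let $N$ be the number of examples kept from $D$. Draw one more example from $P(\cdot\mid D)$. These $N+1$ examples are exchangeable given the rest of $T_j$. We have conditioned only on membership in sets of positive mass, so $T_j$ and the new example almost surely form a member of $G(U)$. Therefore $h_j$ errs on the new example with probability at most $k/(N+1)$.

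Now $N=\min\{M,N'\}$, where $N'\sim\mathrm{Bin}(\lfloor m/r\rfloor,p)$ and $\E[1/(N'+1)]\le r/(pm)$. So, given the first $j-1$ blocks,
\[
\E\,P\{(x,y)\in D:h_j(x)\ne y\}\le\frac{kp}{M}+\frac{kr}{m}.
\]
Let $\beta_s$ be the expected mass of the examples misclassified by at least $s$ of $h_1,\dots,h_r$. For $s\ge1$, such an example suffers its $s$-th mistake in some round $j$. It then lies in $D_{j,s-1}$, whose expected mass is at most $\beta_{s-1}$. Summing over $j$ gives
\[
\beta_s\le\frac{rk}{M}\,\beta_{s-1}+\frac{kr^2}{m},\qquad\beta_0=1.
\]
Since $rk/M\le\min\{1/2,m^{-1/k}\}$ and $r\le3k$, the error of the majority vote is
\[
\beta_{k+1}\le\frac1m+\frac{2kr^2}{m}\le\frac{19k^3}{m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:partial}]
We use the following theorem of \citet{maj3}. Fix a class of VC dimension at most $k$, a target in it, a distribution on its domain, and any rule that maps each realizable sample to a consistent member of the class. Apply the rule to three independent samples of length $\ell$. Then the majority vote of the three results has expected error $O(k/\ell)$, with an absolute constant. We turn this into a leave-one-out bound by resampling \citep[cf.][]{asilis}.

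On input $(T,x)$, sort $T$ and remove repetitions. If $x$ occurs in $T$, return its least label there. Otherwise let $U$ consist of $x$ and the points of $T$. The set $G(U)$ can be enumerated in an order that depends only on $U$. For a sample $T'$, let $e(T')$ be the first enumerated labeling consistent with $T'$. Run the following two processes in parallel and return the first answer.
\begin{enumerate}
\item Search for a label $y$ such that $g$ rejects a $k$-tuple with distinct points from $T\cup\{(x,y)\}$. Answer $1-y$.
\item If $|U|<6$, answer $0$. Otherwise let $\ell=\lfloor|U|/6\rfloor$. For every triple $T_1,T_2,T_3\in T^\ell$, compute the majority vote of $e(T_1),e(T_2),e(T_3)$ at $x$. Answer with the more frequent result, or with $0$ in case of a tie.
\end{enumerate}
Suppose that $f=T\cup\{(x,y)\}$ is a labeling and that $g$ is defined on all its tuples. If $f\in G(U)$, the second process halts. If $f\notin G(U)$, the first one does. This proves the first property.

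Fix $f\in G(U)$. We count the points $x\in U$ that are mispredicted from the rest of $f$. The first process can only answer $f(x)$, so all mistakes come from the second. Let $|U|\ge6$, and draw $T_1,T_2,T_3$ uniformly from $f^\ell$. They all avoid $x$ with probability at least $1-3\ell/|U|\ge1/2$. Conditioned on this, the triple is uniform among those used by the second process. So if $x$ is mispredicted, the majority vote of $e(T_1),e(T_2),e(T_3)$ errs at $x$ with probability at least $1/4$. By the cited theorem, applied to the uniform distribution on $U$, these probabilities sum over $x\in U$ to $|U|\cdot O(k/\ell)=O(k)$.

Thus $O(k)$ points are mispredicted, and this is trivially true for $|U|<6$ as well. If $g$ is sound for a realizable $P$, then $m+1$ independent examples almost surely form a member of $G(U)$, and an example whose point is repeated is predicted correctly. By exchangeability, $\err_m(F_g,P)=O(k/m)$.
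\end{proof}

\end{document}
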